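# Exact Thrust Reproducibility Is NP-Hard for a Vehicle with Three Bidirectional Propellers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether one torque-limited bidirectional propeller can reproduce a thrust reference is decided by conditions checked instant by instant. This work determines how many spare propellers an efficient test can accommodate. We consider signed-quadratic thrust and drag, a fixed vehicle, given initial rotor speeds, and piecewise-polynomial references. With at most one spare propeller, we give an algorithm that either rules out exact reproduction or confirms tracking within ε, in time polynomial in the input length and in log(1/ε). With two spare propellers, both this task and the exact decision problem are NP-hard, already for a single-axis vehicle with one large and two sufficiently small propellers. The hard references force a sequence of choices about reversing the large propeller, and the speed difference of the small ones records these choices. The hardness is of the weak type, since it uses exponentially fine tolerances. For six-dimensional wrenches, the worst-case threshold lies between seven and eight propellers.

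## I. Introduction

Multirotors that must push in every direction often carry reversible propellers, and more of them than the wrench has components. Existing platforms handle zero-speed crossings through hysteresis [1] or a modified allocation near zero thrust [2]. Dynamic allocation accounts for actuator rates one step at a time [3], and receding-horizon methods search the allocation nullspace for locally optimal commands [4].

The underlying actuator limits were characterized recently. Ali, Gabellieri, and Franchi [5] gave necessary and sufficient conditions for one propeller to reproduce a thrust trajectory. These consist of an inequality at each instant and a flatness requirement at each zero. For redundant vehicles, Franchi and Mizzoni [6] showed that the rank of the non-reversing columns decides whether every wrench rate remains available at a reversal. Smooth allocators that avoid reversals are constructed in [6], [7]. These results do not decide whether a redundant vehicle can follow a given reference under given torque bounds.

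One might expect the conditions of [5] to extend to that question, because two spare propellers add only two free variables. However, the attainable thrust rate depends on the rotor speeds, and a rotor near rest contributes almost nothing to it. A steep reference can therefore require a rotor to spin fast without prescribing its direction. The direction chosen affects which states can be reached later.

This work shows that such choices can be tracked efficiently with one spare propeller, while with two they encode Subset Sum. To our knowledge, neither result was known. Both have precedents in motion planning. Sweep and interval-propagation methods are used for one-dimensional reachability [8] and path parameterization [9]. The idea of splitting and merging extremal paths comes from Canny and Reif [10], who proved NP-hardness for a speed-limited point among moving obstacles in the plane. Their reduction designs the obstacles freely. Here the vehicle is fixed, and the instance must be written into one scalar thrust signal.

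We contribute the following:

- We give a polynomial-time reproducibility test, with a tolerance specified in binary, for every fixed full-rank rational allocation matrix with at most one spare propeller; see Theorem 1.
- We prove that the same problem is NP-hard for a fixed three-propeller version of the thrust channel of [5]; see Theorem 2.
- We extend the lower bound to every wrench dimension and exhibit references whose exact reproductions end in exponentially many separate sets of rotor states; see Corollaries 1 and 2.

## II. System Model and Decision Problem

### 1) Bidirectional propeller array

Fix positive rationals $k,\underline u,\overline u$ and write $q(\omega):=\omega|\omega|$. Each of $n$ rotors follows the model of [5]:

$$\dot\omega_i=u_i-kq(\omega_i),\qquad u_i\in\mathbb U:=[-\underline u,\overline u],\qquad F=Aq(\omega).\tag{1}$$

Here $q$ acts componentwise, and $A\in\mathbb Q^{m\times n}$ is fixed and has rank $m$. The number of spare propellers is $n-m$. A trajectory is *admissible* if it is generated by measurable inputs in $\mathbb U$. Equivalently, it is absolutely continuous and, almost everywhere,

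$$-V_-(\omega_i)\le\dot\omega_i\le V_+(\omega_i),\qquad V_+:=\overline u-kq,\quad V_-:=\underline u+kq.\tag{2}$$

The interval $\mathbb W:=[-\sqrt{\underline u/k},\sqrt{\overline u/k}]$ is invariant.

### 2) Thrust-coordinate form

A trajectory is admissible iff each $f_i:=q(\omega_i)$ is absolutely continuous and, almost everywhere,

$$-2|\omega_i|V_-(\omega_i)\le\dot f_i\le2|\omega_i|V_+(\omega_i).\tag{3}$$

Indeed, (2) and (3) agree where $\omega_i\ne0$. Under (3), the continuous function $\omega_i$ has bounded derivative off its zero set. It is therefore Lipschitz, and $\dot\omega_i=0$ almost everywhere on that set. We will also use

$$|q^{-1}(f)-q^{-1}(f')|\le\sqrt{2|f-f'|}.\tag{4}$$

### 3) Decision problem

An instance consists of a continuous piecewise-polynomial reference $F_d:[0,t_f]\to\mathbb R^m$, initial speeds $\omega^0\in\mathbb W^n$, and a tolerance $\varepsilon>0$. All numbers are rational and written in binary, and all polynomial coefficients are listed. The reference is *reproducible* if some admissible trajectory from $\omega^0$ has $F\equiv F_d$.

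Problem $\mathrm{REP}(A)$ requires the answer

- **yes** if $F_d$ is reproducible;
- **no** if every admissible trajectory from $\omega^0$ has $\max_t\|F-F_d\|_\infty>\varepsilon$.

Either answer is allowed in the remaining cases. Any exact reproducibility test thus solves $\mathrm{REP}(A)$.

## III. Reproducibility with One Spare Propeller

We use a standard fact of real algebraic geometry [11]. For formulas with a bounded number of real variables, quantifier elimination and cylindrical decomposition take time polynomial in the formula length and the degrees. The algebraic numbers so defined can be compared and approximated in polynomial time. We also need an interpolation property of scalar differential inequalities.

**Lemma 1 (Trajectories between barriers).** *Let $\alpha\le\beta$ be absolutely continuous on $[t_0,t_1]$, and let $L\le H$ be continuous on the closed region between their graphs. Suppose that $\dot\alpha\ge L(t,\alpha)$ and $\dot\beta\le H(t,\beta)$ almost everywhere. Then every point of $[\alpha(t_1),\beta(t_1)]$ is the endpoint of a solution of $L(t,x)\le\dot x\le H(t,x)$ on $[t_0,t_1]$ with $\alpha\le x\le\beta$.*

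*Proof.* Where $\alpha<\beta$, write the projection of $x$ onto $[\alpha,\beta]$ as $\bar x=(1-\theta)\alpha+\theta\beta$, and set $v(t,x):=(1-\theta)L(t,\bar x)+\theta H(t,\bar x)$. Where $\alpha=\beta$, set $v:=\dot\beta$. Almost everywhere on that set, $\dot\beta=\dot\alpha\in[L,H]$.

The field $v$ is bounded, measurable in $t$, and continuous in $x$. By Carathéodory's theorem, $\dot x=v$ has a solution with the prescribed endpoint. While $x>\beta$, the difference $x-\beta$ is nondecreasing, so it would still be positive at $t_1$. Hence $x\le\beta$, and likewise $x\ge\alpha$. ∎

**Theorem 1 (At most one spare propeller).** *If $n\le m+1$, then $\mathrm{REP}(A)$ is solvable in polynomial time.*

*Proof.* Answer no if $Aq(\omega^0)\ne F_d(0)$. If $n=m$, then $f=A^{-1}F_d$, and (3) can be checked exactly on each polynomial piece.

Let $n=m+1$, and let the rational vector $z$ span $\ker A$. Exact reproduction means $f=A^\dagger F_d(t)+zx$ for a scalar $x(t)$ with known initial value. Rotors with $z_i=0$ are checked exactly as above and then ignored.

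*Step 1: Algebraic relaxation.* Let $\zeta$ be a small negative power of two. Choose positive continuous functions $\tilde V_\pm$ on $\mathbb W$ such that $V_\pm\le\tilde V_\pm\le V_\pm+3\zeta$ and $1/\tilde V_\pm$ is piecewise polynomial with rational data. To obtain them, approximate $1/(V_\pm+2\zeta)$ by Taylor polynomials on a partition that contains $0$ and is refined geometrically toward the ends of $\mathbb W$. Affine corrections restore continuity. The number of pieces and their degrees are $O(\log(1/\zeta))$.

With $\tilde V_\pm$ in place of $V_\pm$, condition (3) reads $L_i(t,x)\le\dot x\le H_i(t,x)$. Put $L:=\max_iL_i$ and $H:=\min_iH_i$. These are continuous and semialgebraic on each piece of $F_d$. Let the integer $R\ge1$ bound $|L|$ and $|H|$; it can be chosen with polynomial bit length. Every exact reproduction satisfies $L\le\dot x\le H$ and stays, on each piece, in the compact set

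$$\mathbb S:=\{(t,x):\text{all }\omega_i\in\mathbb W,\ L\le H\}.$$

Let $\Theta_\pm(\omega):=\int_0^\omega1/\tilde V_\pm$. We call $t-\Theta_+(\omega_i)$ and $t+\Theta_-(\omega_i)$, viewed as functions of $(t,x)$, the *clocks* of rotor $i$. Both are semialgebraic. One is strictly decreasing in $x$; call it the upper clock $c_i$. Its level curves solve $\dot x=H_i$. An absolutely continuous curve satisfies $\dot x\le H_i$ iff $c_i$ is nondecreasing along it. This is the chain rule where $\omega_i\ne0$, and it extends to any time interval by splitting at the first and last zero of $\omega_i$. The other clock plays the same role for $L_i$.

*Step 2: Corridors.* Cylindrical decomposition splits time into polynomially many open slabs. Over each slab, $\mathbb S$ is a disjoint union of corridors $\phi(t)\le x\le\psi(t)$. Each corridor is cut into bands by polynomially many disjoint algebraic graphs, called sections, which include $\phi$ and $\psi$. We refine the decomposition so that:

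- each section is $\mathcal C^1$, and constant or strictly monotone;
- each clock is constant or strictly monotone along each section;
- on each band, $H$ equals one fixed $H_i$ and $L$ equals one fixed $L_j$.

Shrink each slab to a closed interval with rational ends, removing at most $\zeta$ at each end.

*Step 3: Barriers.* Fix a corridor and an interval of values of $x$ inside it at the start of the slab. We construct an upper barrier $\beta$ from the upper endpoint. In a band where $H=H_i$, follow the level curve of $c_i$. On a section $\gamma$, before the end of the slab, proceed as follows.

1. If some upper clock strictly decreases along $\gamma$, enter the band below. If $\gamma=\phi$, discard the interval instead.
2. If all upper clocks strictly increase along $\gamma$ and $\gamma\ne\psi$, enter the band above.
3. Otherwise, follow $\gamma$ to the end of the slab.

In case 1, $\dot\gamma\le H$ fails on every subinterval. The identity $H=H_i$ of the band below extends to $\gamma$ by continuity. Hence $c_i$ strictly decreases along $\gamma$, and its level curve does enter that band. In case 2, the level curve of the band above enters that band because its clock increases along $\gamma$. In case 3, we have $\dot\gamma\le H$, and $\gamma$ is either $\psi$ or a level curve.

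Thus $\dot\beta\le H(t,\beta)$. By monotonicity of the clocks, no exact reproduction in the corridor can cross $\beta$ from below. Nor can one continue in the corridor after a discard in case 1.

A level curve that leaves a section cannot return to it, since its clock is strictly monotone along that section. Arrival at a section from above forces case 1. Arrival from below gives $\dot\gamma\le H$, which excludes case 1. The sections are therefore met in monotone order, each at most once.

*Step 4: Rounding.* To keep descriptions short, we allow $\beta$ to leave a section $\gamma$ only at grid points. These are the ends of $\gamma$, the points with $t\in\zeta\mathbb Z$, and, if $\gamma$ is nonconstant, the points with $\gamma(t)\in\zeta\mathbb Z$.

In case 1, follow $\gamma$ to the first grid point at or after the arrival. This preserves the barrier property, because a reproduction cannot cross $\gamma$ upward. In case 2, go back to the last grid point at or before the arrival, delete the part of $\beta$ after that time, and jump up to $\gamma$. This also preserves the property, because the earlier part of $\beta$ lies below $\gamma$. Each such operation increases the sum of the jumps by at most $(R+1)\zeta$.

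Every arc now lies on a section or on a level curve through a grid point or the initial point. Its description has polynomial size and a bounded number of variables, regardless of the earlier arcs. Construct a lower barrier $\alpha$ symmetrically. Discard the interval if $\alpha>\beta$ at some time. Otherwise return $[\alpha,\beta]$ at the end of the slab.

*Step 5: Sweep.* Start from $\{x(0)\}$ and process the slabs in order. Before each slab, enlarge the current intervals by $2R\zeta$ on both sides, round outward to $\zeta\mathbb Z$, and merge overlaps. Intersect the result with the corridors and propagate each interval as above.

Intersecting two families of $J$ and $J'$ disjoint intervals gives at most $J+J'$ intervals, and propagation does not increase their number. The sweep therefore takes time polynomial in the input length and $\log(1/\zeta)$. Answer yes iff an interval survives. An exact reproduction always remains in a retained interval, so every reproducible reference is accepted.

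Conversely, suppose an interval survives. Call the omitted times, the jumps, and the rounding segments of case 1 *breaks*, and merge overlapping breaks. Let $\lesssim$ hide a factor $2^{\mathrm{poly}(\text{input length})}\,\mathrm{poly}(\log(1/\zeta))$. The breaks have total duration $\lesssim\zeta$, and the interval endpoints move outward across them by $\lesssim\zeta$.

Going backward in time, apply Lemma 1 between breaks, and move to the nearest point of a predecessor interval at each break. This gives rotor speeds that reproduce $F_d$ off the breaks, with inputs within $3\zeta$ of $\mathbb U$. By (4), their total displacement across breaks is $\lesssim\sqrt\zeta$.

Clip these inputs to $\mathbb U$, set them to zero on the breaks, and apply them from $\omega^0$. Since $q$ is increasing, two solutions of (1) with the same input never move apart. The errors therefore add up, and the tracking error is $\lesssim\sqrt\zeta$. A polynomially large $\log(1/\zeta)$ makes it at most $\varepsilon$. ∎

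## IV. Reproducibility with Two Spare Propellers

Consider one thrust channel with two small propellers and a large one:

$$F=g^2q(\omega_1)+g^2q(\omega_2)+q(\omega_3).\tag{5}$$

The rational constant $g>0$ will be small in terms of $k,\underline u,\overline u$ only.

We reduce from Subset Sum, which is NP-complete [12]. Given integers $a_1,\dots,a_N$ and $0\le b\le\sum_ja_j$, the question is whether $\sum_j\sigma_ja_j=b$ for some $\sigma\in\{0,1\}^N$. We may assume $K\le a_j\le2K$ for a positive integer $K$. Indeed, given $N'$ positive items and a target $b'$, take $K$ larger than both $b'$ and the sum of the items. Add $K$ to each item, append $N'$ items equal to $K$, and use the target $N'K+b'$.

Set

$$\delta:=\frac1{KC_0^N},\qquad\eta:=\delta^3,\qquad\tau:=\delta^5,\qquad\varepsilon:=\delta^{10},\tag{6}$$

where the large integer constant $C_0$ is chosen last. The positive constants $c,C$, and those in $O(\cdot)$, are independent of the instance and of $C_0$. They may depend on $g$, except in terms written $O(g)$.

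### A. Construction of the reference

#### 1) Speed profiles

Fix rationals $0<v_0<v_1<\sqrt{\overline u/k}$ with $v_0<\sqrt{\underline u/k}$. Moving *up* or *down* means applying the input $\overline u$ or $-\underline u$. Fix a rational $T_*>0$ such that moving down from $v_1$ for time $T_*$ ends above $v_0$.

A *stage* with parameter $T\in(0,T_*]$ consists of two speed profiles $\mu^0,\mu^1$. Both start at $v_0$ and run through the four legs of Table I.

**Table I.** The legs of stage $j$. The last column is used in the base reference below.

| Leg | $\mu^0$ | $\mu^1$ | The leg ends | Final value of $\ell$ |
|---|---|---|---|---|
| 1 | up | up | at speed $v_1$ | $-\Lambda$ |
| 2 | down | up | after time $T$ | $\ell_j$ |
| 3 | up | down | when the profiles meet | $-\Lambda$ |
| 4 | down | down | at speed $v_0$ | $\Lambda$ |

On leg 3 the gap closes at rate at least $\underline u+\overline u$. Hence

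$$D(T):=2k\int_{\text{stage}}(\mu^1-\mu^0)\,dt$$

is Lipschitz on $[0,T_*]$, with $D(0)=0<D(T_*)$. Fix a rational $D_*\in(0,1]$ with $2D_*<D(T_*)$. By bisection, find rationals $T_j$ with $|D(T_j)-D_*a_j/K|\le\eta$. The $T_j$, and hence all leg durations, lie between positive constants independent of $g$.

Concatenate the $N$ stages and append a *final leg* down from $v_0$ to $-v_0$. On it, let $t_{\rm e}$ and $t_{\rm z}$ be the times at which the speed is $\nu:=g\Lambda$ and $0$, respectively. The integer $\Lambda$ is fixed below, independently of $g$, and we take $g$ so small that $\nu<v_0$.

We now make the profiles piecewise polynomial. Divide the final leg at $t_{\rm e}$ and $t_{\rm z}$. Stretch every arc in time by a factor $1+C\eta+O(\eta^2)$ so that its duration is rational. Then approximate it within $O(\eta^2)$, in value and derivative, by a continuous piecewise polynomial with rational data. Keep the endpoint values $\pm v_0,v_1,\nu,0$, the continuity of the profiles, and their coincidence outside legs 2 and 3.

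The arcs are scaled $\tan$ and $\tanh$ functions, at a distance from their poles that is bounded below. A bounded number of Taylor polynomials of degree $O(\log(1/\eta))$ per arc, with affine corrections, therefore suffices. These are computable in polynomial time.

From now on, all profiles and times refer to this approximation. The profiles stay in the interior of a fixed compact interval $\mathbb W_0\subset\operatorname{int}\mathbb W$, on which $V_\pm$ are bounded below. The stretching thus gives:

- **(P1)** On each leg, the input $\dot\mu+kq(\mu)$ lies in $\mathbb U$, at a distance between $\eta$ and $C\eta$ from the extreme input of that leg.
- **(P2)** Over stage $j$, $\;2k\int(\mu^1-\mu^0)\,dt=D_*a_j/K+O(\eta)$.

#### 2) Speed difference

For $\sigma\in\{0,1\}^N$, let $\mu^\sigma$ follow $\mu^{\sigma_j}$ in stage $j$. The small rotors will have speeds close to $\mu^\sigma\pm d^\sigma$, where

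$$d^\sigma(t):=d_{\rm in}\exp\Big(-2k\int_0^t|\mu^\sigma|\Big),\qquad d_{\rm in}:=\frac{2v_0\delta^2}{1+\delta^4}.$$

Since $q(\mu\pm d)=q(\mu)\pm2|\mu|d+O(d^2)$, the inputs that generate $\mu^\sigma\pm d^\sigma$ differ from that of $\mu^\sigma$ by $O(\delta^4)$.

On the final leg, define $\bar d:=d^{(0,\dots,0)}e^{-D_*b/K}$. There both $\bar d$ and $d^\sigma$ are at least $C^{-N}\delta^2$. Their ratio $r_\sigma:=d^\sigma/\bar d$ is constant, and (P2) gives

$$\log r_\sigma=\frac{D_*}K\Big(b-\sum_j\sigma_ja_j\Big)+O(N\eta).\tag{7}$$

The initial speeds are $\omega^0_{1,2}:=\sqrt{v_0^2-d_{\rm in}^2}\pm d_{\rm in}$ and $\omega_3^0:=\nu$. They are rational by the choice of $d_{\rm in}$.

#### 3) Base reference

Let $\Delta:=2q(\mu^1)-2q(\mu^0)\ge0$, and let $\Delta_j$ be its value at the end of leg 2 of stage $j$. The $\Delta_j$ lie between positive constants independent of $g$.

Let $\ell$ be continuous and affine on each leg, with $\ell(0)=\Lambda$, the values of Table I, and $\ell\equiv\Lambda$ on the final leg. The numbers $\ell_j>0$ will satisfy $0.4\Delta_j\le\ell_j^2\le0.6\Delta_j$. Define

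$$G:=2q(\mu^0)+q(\ell),\qquad F_b:=g^2G.$$

On legs 2 and 3, $\ell\ge-1$ holds only within time $O(1/\Lambda)$ of the end of leg 2, and $\Delta$ is Lipschitz. Both bounds are uniform in $g$. We can therefore fix $\Lambda$, with $\Lambda^2\ge1+2(\underline u+\overline u)/k$, so large that $\ell\ge-1$ implies $\Delta\ge0.8\Delta_j$ on these legs. Then

$$G-2q(\mu^1)=q(\ell)-\Delta\le-\min\{1,\,0.2\Delta_j\}\quad\text{on legs 2 and 3}.\tag{8}$$

Thus the large propeller reverses twice on legs 2 and 3 if the small ones follow $\mu^0$, and does not reverse there if they follow $\mu^1$.

The largest attainable thrust rate is

$$\Pi(\omega):=g^2p(\omega_1)+g^2p(\omega_2)+p(\omega_3),\qquad p(\omega):=2|\omega|V_+(\omega).$$

Write $\xi:=(\omega_1,\omega_2)$ and $s(\xi):=q(\omega_1)+q(\omega_2)$. Let $\Psi_t(\xi)$ be the value of $\Pi$ when the large propeller supplies the rest of $F_b(t)$, that is, when $\omega_3=g\,q^{-1}(G(t)-s(\xi))$. Substitution gives

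$$\Psi_t(\xi)=2\overline u g\Big(\sqrt{|G(t)-s(\xi)|}+g\chi_t(\xi)\Big),\tag{9}$$

where $\chi_t$ is bounded and Lipschitz on $\mathbb W^2$, uniformly in $g\le1$ and in the instance.

At the end of leg 2, the difference $\Psi_t(\mu^1,\mu^1)-\Psi_t(\mu^0,\mu^0)$ equals $2\overline ug\big(\sqrt{\Delta_j-\ell_j^2}-\ell_j+O(g)\big)$. For small $g$, it changes sign over the allowed range of $\ell_j$. By bisection, choose a rational $\ell_j$ for which its absolute value is at most $\eta$.

At every leg end and for either profile $\mu$, both $|\mu|$ and $|G-2q(\mu)|$ are bounded below independently of $g$. So $\Psi_t$ is smooth near $(\mu,\mu)$, and its symmetry gives

$$\Psi_t(\mu+d+e_1,\mu-d+e_2)=\Psi_t(\mu,\mu)+O(|e_1|+|e_2|+d^2).\tag{10}$$

#### 4) Checkpoints and pulses

Every leg end is a *checkpoint*, with threshold $h:=\Psi_t(\mu^0,\mu^0)-2\eta$. The times $t_{\rm e}$ and $t_{\rm z}$ are two further checkpoints, with thresholds

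$$h_{\rm e}:=\Psi_{t_{\rm e}}(\nu,\nu)-\kappa_{\rm e}(1+\rho)^2\bar d(t_{\rm e})^2,\qquad h_{\rm z}:=\Psi_{t_{\rm z}}(0,0)+\kappa_{\rm z}(1-\rho)\bar d(t_{\rm z}),$$

rounded within $\tau$ to rationals. Here

$$\rho:=\frac{D_*}{8K},\qquad\kappa_{\rm e}:=2g^2\Big(\frac{\overline u}\nu+3k\nu\Big),\qquad\kappa_{\rm z}:=4g^2\overline u.$$

All thresholds are positive and rational. Fix an integer $M\ge2\max_{\mathbb W_0}V_+/V_-$. The reference $F_d$ is obtained by pausing $F_b$ at each checkpoint and inserting a triangular pulse. The pulse rises with slope $h$ for time $\tau$ and returns with slope $-h/M$ in time $M\tau$.

This reference has $O(N)$ pieces of degree $O(N+\log K)$ and is computable in polynomial time. Outside the pulses, we keep using the time variable of $F_b$.

### B. Trajectories that follow the reference

**Lemma 2 (Effect of a pulse).** *Consider the pulse at a checkpoint $t$ with threshold $h$.*

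1. ***Necessity.*** *If an admissible trajectory tracks it within $\varepsilon$, then $\Psi_t(\xi)\ge h-O(\tau)$ at its start, and $\xi$ changes by $O(\tau)$ during it.*
2. ***Sufficiency.*** *Suppose that $\omega\in\mathbb W_0^3$ has thrust $F_b(t)$ and $\Psi_t(\xi)\ge h+C\tau$, for a suitable constant $C$. Then the pulse is reproduced by an admissible trajectory that starts and ends at $\omega$.*

*Proof.* For item 1, the speeds change by $O(\tau)$ by (2). During the rise, the thrust increases by at least $h\tau-2\varepsilon$. Since $\dot F\le\Pi$, $\Pi$ is Lipschitz, and $\varepsilon=\tau^2$, we obtain $\Pi\ge h-O(\tau)$ at the start. By (4), $\omega_3$ is within $\sqrt{2\varepsilon}=O(\tau)$ of the value used to define $\Psi_t$.

For item 2, let $\omega(\theta)$ be the state after all three rotors move up for time $\theta\in[0,\tau]$. Along this curve, $dF/d\theta=\Pi\ge h$. The pulse is therefore reproduced by some $\theta(\cdot)\in[0,\tau]$ that starts and ends at zero and satisfies $-1/M\le\dot\theta\le1$. The rates $\dot\omega_i=\dot\theta V_+(\omega_i)$ satisfy (2) by the choice of $M$. ∎

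For a given $\sigma$, define the deviations $e_1:=\omega_1-\mu^\sigma-d^\sigma$ and $e_2:=\omega_2-\mu^\sigma+d^\sigma$.

**Lemma 3 (Every choice is realizable).** *For every $\sigma$, some admissible trajectory from $\omega^0$ reproduces $F_b$, stays in $\mathbb W_0^3$, and has $e_1,e_2=O(\delta^4)$. It satisfies $\Psi_t(\xi)\ge h+\eta/2$ at every leg end.*

*Proof.* Drop the superscript $\sigma$. During the stages, set $\omega_{1,2}:=\sqrt{\mu^2-d^2}\pm d$, so that $s(\xi)=2q(\mu)$ exactly. On the final leg, keep $e_1=e_2$ constant. The deviations and their derivatives are $O(\delta^4)$. The two inputs thus differ from that of $\mu$ by $O(\delta^4)$, and they lie in $\mathbb U$ by (P1).

Set $\omega_3:=g\,q^{-1}(G-s(\xi))$. Wherever a stage follows $\mu^0$, this equals $g\ell$. Everywhere else, $G-s(\xi)$ is Lipschitz and bounded away from zero, uniformly in $g$. This follows from (8), and from $G-s(\xi)=\Lambda^2+O(\delta^4)$ on the final leg. Hence $\omega_3$ and $\dot\omega_3$ are $O(g)$, and the third input lies in $\mathbb U$ for small $g$.

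The last claim follows from (10) and the choice of $\ell_j$. ∎

**Lemma 4 (Every tracking trajectory makes a choice).** *If an admissible trajectory from $\omega^0$ tracks $F_d$ within $\varepsilon$, then for some $\sigma$ it has $|e_1|,|e_2|\le C^N\eta$ at all times outside the pulses. This remains true if the pulses at $t_{\rm e}$ and $t_{\rm z}$ are omitted.*

*Proof.* Initially $|e_i|\le\eta$. Suppose that $|e_i|\le E$ at the start of a leg, where $\eta\le E\le\delta^2$. We show that $|e_i|\le CE$ throughout the leg, choosing $\sigma_j$ on leg 2. There are $4N+1$ legs, so the lemma follows by induction. For large $C_0$, (6) keeps $E\le\delta^2$ throughout. By Lemma 2, each pulse changes $e_i$ by only $O(\tau)$.

On a leg with extreme input $u^*$, (P1) gives

$$\dot e_i=(u_i-u^*)-\lambda_i(t)e_i+O(\eta),\qquad0\le\lambda_i\le C,$$

where $\lambda_i$ is a difference quotient of $kq$. On an up leg, $u_i\le u^*$. Hence $e_i\exp\int\lambda_i$ increases by at most $O(\eta)$ over any subinterval. This has two consequences. First, $e_i\le CE$ throughout the leg. Second, a bound $e_i\ge-CE$ at its end implies a bound of the same form throughout. On a down leg, the signs are reversed. It therefore suffices to obtain the missing bound at the end.

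*Leg 1.* At its end, $G=2q(\mu)-\Lambda^2$ lies below every value of $s$ on $\mathbb W^2$. Lemma 2 gives

$$\Psi_t(\xi)\ge\Psi_t(\mu,\mu)-O(\eta).\tag{11}$$

By (9), $s(\xi)\ge2q(\mu)-O(g)$. We also have $\xi\le y:=(\mu+d+CE,\ \mu-d+CE)$ componentwise. Since $d+CE\le g$ and $|\mu|\ge v_0$, these inequalities place $\xi$ and $y$ in a square of side $O(g)$ about $(\mu,\mu)$.

On this square, the partial derivatives of $\sqrt{s-G}$ are $|\omega_i|/\sqrt{s-G}$, which are bounded below independently of $g$. For small $g$, (9) shows that both partial derivatives of $\Psi_t$ are at least some $c>0$. Using (10) and (11),

$$c\sum_{i=1}^2(y_i-\omega_i)\le\Psi_t(y)-\Psi_t(\xi)\le CE.$$

Both summands are nonnegative, so $e_i\ge-CE$, with a larger $C$.

*Leg 4 and the final leg.* At their ends, $G=2q(\mu)+\Lambda^2$ lies above every value of $s$. The profile moves down, and both partial derivatives of $\Psi_t$ are at most $-c$ near $(\mu,\mu)$. The same argument applies with $\xi\ge y:=(\mu+d-CE,\ \mu-d-CE)$.

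*Leg 2.* The two profiles start at the same point. We therefore have the upper bound relative to $\mu^1$ and the lower bound relative to $\mu^0$. At the end, $2q(\mu^0)<G<2q(\mu^1)$, and (11) holds for both profiles by the choice of $\ell_j$.

If $s(\xi)\ge G$, then (9) gives $s(\xi)\ge2q(\mu^1)-O(g)$. Set $\sigma_j:=1$ and argue as for leg 1. Otherwise, (9) gives $s(\xi)\le2q(\mu^0)+O(g)$. Set $\sigma_j:=0$ and argue as for leg 4.

*Leg 3.* If $\sigma_j=0$, argue as for leg 1. If $\sigma_j=1$, treat legs 3 and 4 as a single down leg. ∎

**Theorem 2 (Two spare propellers).** *For all positive rationals $k,\underline u,\overline u$, there is $g_0>0$ such that, for every fixed rational $g\in(0,g_0)$, the problem $\mathrm{REP}([\,g^2\ \ g^2\ \ 1\,])$ is NP-hard. In particular, deciding exact reproducibility for the vehicle (5) is NP-hard.*

*Proof.* Every smallness condition imposed on $g$ above is independent of the instance. These conditions define $g_0$. It remains to evaluate the checkpoints $t_{\rm e}$ and $t_{\rm z}$ for a state with $|e_i|\le C^N\eta$.

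At $t_{\rm e}$, all three nominal speeds equal $\nu$. With $P(f):=2\sqrt f\,(\overline u-kf)$,

$$\Psi_{t_{\rm e}}=g^2P(f_1)+g^2P(f_2)+P\big(\nu^2-g^2(f_1+f_2-2\nu^2)\big).$$

The gradient vanishes at $f_1=f_2=\nu^2$. We have $f_{1,2}=\nu^2\pm2\nu d^\sigma+O(C^N\eta)$ and $4g^2\nu^2P''(\nu^2)=-\kappa_{\rm e}$. Taylor expansion gives

$$\Psi_{t_{\rm e}}(\xi)-h_{\rm e}=\kappa_{\rm e}\bar d^{\,2}\big[(1+\rho)^2-r_\sigma^2\big]+O(C^N\delta^5).\tag{12}$$

At $t_{\rm z}$, we have $\omega_{1,2}=\pm d^\sigma+O(C^N\eta)$. Hence $s(\xi)=O(\delta^4)$ and $p(\omega_i)=2\overline ud^\sigma+O(C^N\eta)$ for $i=1,2$. This gives

$$\Psi_{t_{\rm z}}(\xi)-h_{\rm z}=\kappa_{\rm z}\bar d\,\big[r_\sigma-(1-\rho)\big]+O(C^N\delta^3).\tag{13}$$

Divide (12) and (13) by the factors in front of their brackets. Since $\bar d\ge C^{-N}\delta^2$, the remainders and the $O(\tau)$ margins of Lemma 2 together become at most $C^N\delta$, with a larger $C$. For large $C_0$, this is at most $\rho/4$.

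Suppose that $\sum_j\sigma_ja_j=b$. By (7), $r_\sigma=1+O(N\eta)$, so both brackets exceed $\rho/2$. The trajectory of Lemma 3 then satisfies item 2 of Lemma 2 at every checkpoint. Inserting the pulses gives an exact reproduction of $F_d$.

Conversely, suppose that some admissible trajectory tracks $F_d$ within $\varepsilon$, and take $\sigma$ from Lemma 4. By item 1 of Lemma 2, both brackets are at least $-\rho/4$. Hence $|r_\sigma-1|\le2\rho$, and so $|\log r_\sigma|\le4\rho$. By (7),

$$\Big|b-\sum_j\sigma_ja_j\Big|\le\tfrac12+O(NK\eta)<1.$$

The left side is an integer, so it is zero.

Thus solvable Subset Sum instances give reproducible references, and unsolvable ones give references that cannot be tracked within $\varepsilon$. ∎

**Remark 1 (Interpretation of Theorem 2).** The pulse after leg 2 cannot be followed while the large propeller is near rest, which is the loss of authority identified in [5]. The vehicle must commit to one spin direction, and either commitment needs almost full torque from both small motors. Drag then shrinks their speed difference by a factor that depends on the choice. The pulse at $t_{\rm e}$ bounds the final difference from above, and the pulse at $t_{\rm z}$ bounds it from below.

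## V. Consequences for Allocation and Reference Design

### A. Fully actuated vehicles

**Corollary 1 (Every wrench dimension).** *Let $B\in\mathbb Q^{m\times m}$ be nonsingular with first column $b_1$, and let $g$ be as in Theorem 2. Then $\mathrm{REP}([\,g^2b_1\ \ g^2b_1\ \ B\,])$ is NP-hard.*

*Proof.* Use the reference $b_1F_d$, start the other $m-1$ rotors at rest, and take the tolerance $\varepsilon/\|B^{-1}\|_\infty$. A reproduction for (5) extends by leaving those rotors at rest. Conversely, the first component of $B^{-1}F$ is the thrust (5), so tracking within the new tolerance implies tracking $F_d$ within $\varepsilon$. ∎

Table II collects the three regimes. Its last row concerns the vehicles of Corollary 1. Some vehicles with two spare propellers are easy, for example two decoupled channels with one spare each.

**Table II.** Complexity of testing reproducibility.

| Spare propellers | Rotors for $m=6$ | Result |
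|---|---|---|
| 0 | 6 | Exact pointwise test, as in [5] |
| 1 | 7 | $\mathrm{REP}(A)$ is polynomial for every fixed $A$ |
| 2 | 8 | $\mathrm{REP}(A)$ is NP-hard for some fixed $A$ |

### B. Reproducibility conditions

For one propeller, failure of reproducibility is witnessed by one violated condition at one instant. For the vehicle (5), Theorem 2 excludes any analogue unless NP = coNP. More precisely, no family of necessary conditions can be jointly sufficient if every violation has a certificate of polynomial size that can be checked in polynomial time. The construction also gives an obstruction that needs no complexity assumption.

**Corollary 2 (Exponentially many outcomes).** *For the vehicle of Theorem 2 and every $N$, there are initial speeds and a reference with $O(N)$ pieces of degree $O(N)$ for which the final rotor states of the exact reproductions form a set with at least $2^N$ connected components.*

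*Proof.* Take $K=2^N$ and $a_j=K+2^{j-1}$, so that all subset sums are distinct. Omit the pulses at $t_{\rm e}$ and $t_{\rm z}$. By (7), the final values of the $d^\sigma$ are separated by at least $C^{-N}\delta^2/K$. By Lemma 4, the final value of $(\omega_1-\omega_2)/2$ lies within $C^N\delta^3$ of one of them. These $2^N$ closed neighborhoods are disjoint for large $C_0$, and each is reached by Lemmas 2 and 3. ∎

For ideal thrust sources with constant thrust and rate bounds, the corresponding set of final thrusts is convex. That idealization therefore hides this structure.

### C. Coarse tolerances

The fine tolerance in Theorem 2 is essential. Fix any vehicle, let $\Gamma$ be a Lipschitz constant of $F_d$, and discretize time with step $\vartheta$ and speeds with step $\vartheta^2$. Keep the grid states whose wrench error is $O(\vartheta)$. Connect consecutive states when their difference quotient satisfies (2) up to $O(\vartheta)$.

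Every exact reproduction rounds to a path in this graph. Since solutions with equal inputs do not move apart, every path from the rounded initial state to the final time yields an admissible trajectory with error $O((1+t_f+\Gamma)\vartheta)$. Graph search thus solves $\mathrm{REP}(A)$ in time polynomial in the input length, $t_f$, $\Gamma$, and $1/\varepsilon$. Unless P = NP, what is lost with the second spare propeller is the polynomial dependence on $\log(1/\varepsilon)$.

## VI. Conclusion

For torque-limited bidirectional propellers and piecewise-polynomial references, the pointwise test of [5] extends to a polynomial-time sweep when there is one spare propeller, up to a tolerance given in binary. Unless P = NP, it has no such extension covering all vehicles with two. The obstruction already appears on a single thrust axis, where the choice of whether to reverse one propeller is recorded in the speeds of the other two.

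The proof uses a large ratio between thrust coefficients and exponentially fine tolerances. It leaves open the cases of three identical propellers, of the allocation matrices of existing octorotors, and of voltage-limited motors with inductance.
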